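# Covariance Noise, Convex Constraints and an Exact Sharpe Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sharpe Ratio Information Criterion of Paulsen and Söhl is unbiased for the out-of-sample Sharpe ratio if the covariance matrix is known and the optimization is unconstrained. We remove both restrictions. For Gaussian returns we give (1) a single formula that is exactly unbiased under convex constraints and penalties, even with more assets than observations. The portfolio it evaluates takes its covariance matrix from all observations but one. We prove (2) that our condition on the penalty is necessary for any unbiased estimator to exist. We also prove (3) that omitting one observation is in general unavoidable, although its effect is only of order $1/n$ when the number of assets is at most a fixed fraction of the sample size $n$.

## 1. Introduction

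The Sharpe ratio of an optimized backtest overstates what the portfolio will earn, because the optimizer exploits accidents of the sample. It favors assets whose means happen to look high and combinations whose risk happens to look low. How much should be deducted from the backtest?

Paulsen and Söhl (2020, Theorem 3.1) answer this for noise in the means. Suppose that a portfolio of $k+1\ge2$ assets is optimized without constraints on $T$ years of data, with known covariance matrix. If $\hat\rho$ is its in-sample Sharpe ratio, then
$$\mathrm{SRIC}=\hat\rho-\frac{k}{T\hat\rho}$$
has the same expectation as its out-of-sample Sharpe ratio. They leave estimated covariances as an open direction, and for nonlinear problems they indicate only an asymptotic extension.

Later work follows two lines. The first is exact but needs explicit portfolio weights. Kan, Wang and Zheng (2024) obtain the distributions of the in-sample and out-of-sample Sharpe ratios of the unconstrained tangency portfolio with estimated covariance. Earlier exact results include Kan and Smith (2008) for the sample frontier and Miller and Gehr (1978) for a fixed portfolio. Pav (2020) derives approximate confidence bounds from a statistic related to SRIC.

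The second line allows regularization but is asymptotic. Rubio, Mestre and Palomar (2012) use random matrix theory to assess shrinkage portfolios. Meng, Cao and Wang (2025) consistently estimate the out-of-sample Sharpe ratio under a quadratic penalty, and Wu, Lu and Yang (2026) add a linear constraint. In regression, Bellec (2023) estimates out-of-sample error under general convex penalties, with a remainder of order $n^{-1/2}$. We know of no exactly unbiased Sharpe ratio estimator with unknown covariance for either ridge or long-only portfolios.

This paper supplies one. Let the portfolio maximize mean-variance utility with risk aversion $\gamma$, less a convex penalty $g$ that may encode constraints. From $n$ observations compute its in-sample Sharpe ratio $\hat\rho$, its volatility $\hat\sigma$ and an effective number of parameters $\hat k$. Our estimator is
$$\mathrm{SRIC}_g=c_n\Big[\hat\rho-\underbrace{\frac{\hat k}{n-2}\,\hat\rho}_{\text{covariance noise}}-\underbrace{\frac{n}{n-2}\,\frac{\hat k}{T\gamma\hat\sigma}}_{\text{mean noise}}\Big],\tag{1}$$
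where $c_n$ is an explicit constant tending to one.

The main result is that (1) is exactly unbiased for the portfolio that uses the full-sample mean and a covariance matrix lagged by one observation. This holds whenever any unbiased estimator exists, and a budget constraint is enough to ensure that one does.

The additional correction can be large. Take 30 unconstrained assets, ten years of monthly returns and $\hat\rho=2.2$. Then SRIC gives $0.88$, while (1) gives $0.32$.

The proof uses the identity of Stein (1981). Boundary terms in that identity appear in Tibshirani (2015) and Mikkelsen and Hansen (2018). We also change variables from the data to the solution and its subgradient, as Zhou (2014) and Tian Harris et al. (2016) do, in the coordinates of Minty (1962). The new step is an exact relation between the expected Jacobians of this change of variables at consecutive Wishart degrees of freedom.

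Section 2 defines the estimator and Section 3 states the theorems. Sections 4 and 5 cover model selection and explicit cases. Section 6 describes what remains open and Section 7 concludes. The proofs are in the appendix.

## 2. Set-Up

Let $p=k+1\ge2$ and $n\ge3$, and write $m=n-2$. Over $T$ years we observe independent excess returns
$$r_1,\dots,r_n\sim N_p\big(\tfrac Tn\mu,\tfrac Tn\Sigma\big),$$
with $\mu$ and $\Sigma\succ0$ unknown. Let $\bar r_j$ be the average of the first $j$ returns, and put
$$\hat\mu=\frac1T\sum_{i=1}^n r_i,\qquad \hat\Sigma=\frac1T\sum_{i=1}^{n}(r_i-\bar r_n)(r_i-\bar r_n)^\top,\qquad \tilde\Sigma=\frac1T\sum_{i=1}^{n-1}(r_i-\bar r_{n-1})(r_i-\bar r_{n-1})^\top .$$
Then $\hat\mu\sim N(\mu,\Sigma/T)$, and the matrices have Wishart laws $\hat\Sigma\sim W(m+1,\Sigma/n)$ and $\tilde\Sigma\sim W(m,\Sigma/n)$. Both are functions of the differences $r_i-r_j$, so they are independent of $\hat\mu$.

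Fix $\gamma>0$ and a nonrandom penalty $g$, and let
$$\theta(x,V)\in\arg\max_{\theta\in\mathbb R^p}\Big\{x^\top\theta-\frac\gamma2\,\theta^\top V\theta-g(\theta)\Big\}.\tag{2}$$
Constraints are imposed by setting $g=\infty$ outside the feasible set.

**Assumption 2.1.** *The function $g:\mathbb R^p\to(-\infty,\infty]$ is convex, lower semicontinuous and finite at some nonzero point. Either $p\le n-2$, or $g$ grows quadratically, meaning $\liminf_{|\theta|\to\infty}g(\theta)/|\theta|^2>0$.*

A bounded feasible set or a positive definite ridge term gives quadratic growth, and then $p$ is unrestricted.

Call $V\succeq0$ *admissible* if $V\succ0$ or $g$ grows quadratically. For such $V$ the value of (2) is a finite convex function of $x$, whose subdifferential is the set of maximizers. By the theorem of Alexandrov and Mignot (Mignot, 1976), the following holds for almost every $x$. The maximizer is unique, and there is a matrix $J(x,V)\succeq0$ such that all maximizers at $x'$ equal
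$$\theta(x,V)+J(x,V)(x'-x)+o(|x'-x|).$$

**Notation 2.2.** The fitted portfolio is $\hat\theta=\theta(\hat\mu,\hat\Sigma)$, and its lagged version is $\tilde\theta=\theta(\hat\mu,\tilde\Sigma)$. The out-of-sample Sharpe ratio is $\tau(\theta)=\mu^\top\theta/\sqrt{\theta^\top\Sigma\theta}$, with $\tau(0)=0$. We write $\hat\tau=\tau(\hat\theta)$, $\tilde\tau=\tau(\tilde\theta)$ and $\tau^*=\sqrt{\mu^\top\Sigma^{-1}\mu}$. The mean of a $\chi_j$ variable is $\kappa_j=\sqrt2\,\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$. A statistic $U$ is *unbiased for* $\tilde\tau$ if it is integrable with $\mathbb E[U]=\mathbb E[\tilde\tau]$ for all $(\mu,\Sigma)$, and likewise for $\hat\tau$.

**Definition 2.3 (The estimator).** With $\hat J=J(\hat\mu,\hat\Sigma)$, let
$$\hat\sigma=\sqrt{\hat\theta^\top\hat\Sigma\hat\theta},\qquad \hat\rho=\frac{\hat\mu^\top\hat\theta}{\hat\sigma},\qquad \hat k=\gamma\operatorname{tr}\Big[\hat J\Big(\hat\Sigma-\frac{\hat\Sigma\hat\theta\hat\theta^\top\hat\Sigma}{\hat\sigma^2}\Big)\Big].$$
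Define $\mathrm{SRIC}_g$ by (1) with $c_n=\kappa_{n-2}/\sqrt n$. If $\hat\theta=0$, set $\hat k=\mathrm{SRIC}_g=0$.

Thus $\hat k$ is the usual count of degrees of freedom, with the direction of the portfolio itself removed.

The Sharpe ratio is discontinuous at $\theta=0$. Zero solves (2) exactly when $x$ lies in the *cash set*
$$Z=\partial g(0).$$
This is a closed convex set, possibly empty, that does not depend on $V$. We put $\dim\emptyset=-1$.

**Definition 2.4 (Gaussian perimeter).** For a closed convex set $K\subset\mathbb R^p$, let $\beta_K$ be surface measure on $\partial K$ if $\dim K=p$, twice the $(p-1)$-dimensional measure on $K$ if $\dim K=p-1$, and zero otherwise. Put
$$G=\int(2\pi)^{-p/2}e^{-|x|^2/2}\,\beta_K(dx),\qquad K=\sqrt T\,\Sigma^{-1/2}(Z-\mu).$$

## 3. Main Theorem

**Theorem 3.1 (Exact estimation with unknown covariance).** *Under Assumption 2.1, $\mathrm{SRIC}_g$ is almost surely well defined and is integrable. Moreover $0\le\hat k\le n-2$ almost surely, and for all $(\mu,\Sigma)$*
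$$\mathbb E[\mathrm{SRIC}_g]=\mathbb E[\tilde\tau]+\frac{G}{\sqrt T}.\tag{3}$$

1. *If $\dim Z\le p-2$, then $\mathrm{SRIC}_g$ is unbiased for $\tilde\tau$. Up to null sets it is the only such function of $(\hat\mu,\hat\Sigma)$, and no unbiased estimator has smaller variance.*
2. *If $\dim Z\ge p-1$, then no unbiased estimator for $\tilde\tau$ exists, even if $\Sigma$ is known.*

The proof is in Section 8.1. Part 1 applies whenever the zero portfolio is infeasible, since $Z$ is then empty. It also applies whenever $g$ is differentiable at zero, since $Z$ is then a point.

**Remark 3.2 (Known covariance).** If $\Sigma$ replaces $\hat\Sigma$ in the definitions of $\hat\theta,\hat\sigma,\hat\rho$ and $\hat k$, then Lemma 8.1 gives
$$\mathbb E\Big[\hat\rho-\frac{\hat k}{T\gamma\hat\sigma};\ \hat\theta\ne0\Big]=\mathbb E[\hat\tau]+\frac G{\sqrt T}.$$
For $g=0$ we have $\hat k=k$, $\gamma\hat\sigma=\hat\rho$ and $Z=\{0\}$. This recovers the theorem of Paulsen and Söhl, and $\dim Z\le p-2$ becomes their condition $k\ge1$.

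An investor may prefer to hold $\hat\theta$. The next result bounds the resulting bias uniformly over all penalties.

**Theorem 3.3 (The effect of the lag).** *Suppose that Assumption 2.1 holds and $p\le n-3$. There is an absolute constant $C$ such that*
$$\big|\mathbb E[\tilde\tau]-\mathbb E[\hat\tau]\big|\le\sqrt{\frac{\mathbb E[\operatorname{Var}(\hat\tau\mid\hat\mu)]}{n-p-2}}\le\frac{C\,\tau^*}{n\,(1-p/n)^{5/2}}.\tag{4}$$

In the case of Theorem 3.1(1), the squared bias of $\mathrm{SRIC}_g$ for $\hat\tau$ is therefore at most the fraction $1/(n-p-2)$ of the variance of $\hat\tau$ itself. This bias can be removed without constraints, but in general it cannot.

**Theorem 3.4 (The need for the lag).**

1. *If $g=0$ and $p\le n-2$, then $\dfrac{\kappa_{n-1}\kappa_{n-p+1}}{\kappa_n\kappa_{n-p}}\,\mathrm{SRIC}_0$ is unbiased for $\hat\tau$.*
2. *Let $p=2$, and let $g$ be zero on $\{\theta\ge0:\theta_1+\theta_2=1\}$ and infinite elsewhere. For every $n\ge3$, $T>0$ and $\gamma>0$, no unbiased estimator for $\hat\tau$ exists.*

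Part 1 also follows from the distribution theory of Kan, Wang and Zheng (2024), and we claim no priority for it. It shows that the order $\tau^*/n$ in (4) is sharp. For $p=n/2$ the factor equals $1+\frac1{2n}+O(n^{-2})$, while $\mathbb E[\tilde\tau]\to\tau^*\kappa_{n-p}/\kappa_{n-1}$ as $T\to\infty$ by (13) below.

## 4. Model Selection

### 4.1. The Criterion

Consider finitely many candidates $(g_i,\gamma_i)$ covered by Theorem 3.1(1). They may differ in their assets, position limits or amount of shrinkage. The criterion selects the largest $\mathrm{SRIC}_{g_i}$, which requires one fit per candidate.

Each difference between two scores is unbiased for the difference between the corresponding values of $\tilde\tau$. As with other information criteria, the winning score need not be unbiased for the selected portfolio.

### 4.2. Relation to Generalized Cross-Validation

Generalized cross-validation (Craven and Wahba, 1979) divides the root mean squared residual by $1-\mathrm{df}/n$ to approximate its out-of-sample counterpart. Bellec (2023) justifies this approximation for convex penalties. For portfolio volatility there is an exact version. If $\dim Z<p$, then
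$$\mathbb E\Big[c_n\Big(1-\frac{\hat k}{n-2}\Big)\frac{\sqrt{\hat\theta^\top\Sigma\hat\theta}}{\hat\sigma}\Big]=1.\tag{5}$$
We prove this together with (3).

## 5. Applications

### 5.1. Unconstrained Portfolios

For $g=0$ and $p\le n-2$, the estimator is
$$\mathrm{SRIC}_0=c_n\Big[\frac{n-k-2}{n-2}\,\hat\rho-\frac n{n-2}\,\frac{k}{T\hat\rho}\Big].$$
It tends to SRIC when the sampling frequency increases with $T$ and $k$ fixed.

### 5.2. Ridge Portfolios

For $g(\theta)=\frac12\theta^\top Q\theta$ with $Q\succ0$, we have $\hat J=(\gamma\hat\Sigma+Q)^{-1}$, $\hat\theta=\hat J\hat\mu$ and $Z=\{0\}$. Hence (1) is unbiased for $\tilde\tau$ for all $p\ge2$ and $n\ge3$, with no condition on the spectra of $\Sigma$ and $Q$.

### 5.3. Fully Invested Long-Only Portfolios

Let $g$ be zero on the simplex and infinite elsewhere. Then $Z=\emptyset$ and $p$ is unrestricted.

Suppose that $\hat\theta$ holds $s$ assets, and let the columns of $B$ be a basis of the zero-sum positions in these assets. The Jacobian of the projection onto the simplex is almost everywhere the orthogonal projector onto the directions of the active face. Lemma 8.2 therefore gives $\hat J=B(\gamma B^\top\hat\Sigma B)^{-1}B^\top$ almost surely, and so
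$$\hat k=s-2+\hat\sigma_0^2/\hat\sigma^2 .$$
Here $\hat\sigma_0^2$ is the least sample variance of a fully invested portfolio of the $s$ assets, with short sales allowed.

### 5.4. Portfolios That May Stay in Cash

Let $p\le n-2$. For a long-only constraint without a budget, $Z$ is the negative orthant. For a pure $\ell_1$ penalty, $Z$ is a cube. In both cases no unbiased estimator for $\tilde\tau$ exists, and the upward bias of (1) is exactly $G/\sqrt T$.

## 6. Extensions

Three limitations remain.

First, returns are independent and Gaussian. Exact unbiasedness needs some distributional restriction, by an argument of Halmos (1946). If a fixed portfolio has return distribution $(1-t)N(1,1)+tN(1,2)$, every integrable statistic has an expectation that is polynomial in $t$. The Sharpe ratio, however, is proportional to $(1+t)^{-1/2}$.

Second, $g$ and $\gamma$ may not be tuned on the same sample. In particular, data-driven shrinkage intensities are not covered.

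Third, we prove minimum variance but no concentration bound for $\mathrm{SRIC}_g$. We have also not extended (4) to $p>n-3$.

## 7. Conclusion

An exactly unbiased Sharpe information criterion requires neither a known covariance matrix nor explicit portfolio weights. Once the covariance estimate is lagged by one observation, formula (1) applies to every problem in Assumption 2.1 whose cash set has codimension at least two. The codimension condition is necessary, and the lag is already necessary for two long-only assets.

## 8. Appendix

Replace $r_i$ by $\Sigma^{-1/2}r_i$, $\theta$ by $\gamma\Sigma^{1/2}\theta$, and $g$ by $\gamma g(\gamma^{-1}\Sigma^{-1/2}\,\cdot\,)$. The new problem has identity covariance and unit risk aversion. Assumption 2.1 and the quantities $\hat\rho,\gamma\hat\sigma,\hat k,\hat\tau,\tilde\tau,G$ are preserved. Except when varying $\Sigma$, we therefore take $\Sigma=I$ and $\gamma=1$.

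Let $\phi$ be the density of $N(\mu,I/T)$. Scaling gives $\int\phi\,d\beta_Z=\sqrt T\,G$.

### 8.1. Proof of Theorem 3.1

We first treat a fixed matrix $V$ and then average over its Wishart law.

**Lemma 8.1.** *Let $V\succ0$. Off $Z$, put $\theta=\theta(x,V)$, $u=\theta/|\theta|$ and $\Pi=I-uu^\top$. Then*
$$\int_{Z^c}(x-\mu)^\top u\,\phi\,dx=\frac1T\int_{Z^c}\frac{\operatorname{tr}(J\Pi)}{|\theta|}\,\phi\,dx+\frac G{\sqrt T},$$
*and all terms are finite.*

*Proof.* The objective is strongly concave, so $x\mapsto\theta$ is Lipschitz and monotone. Hence $u$ is locally Lipschitz off $Z$, with $\operatorname{div}u=\operatorname{tr}(J\Pi)/|\theta|\ge0$.

Let $\delta=\operatorname{dist}(\cdot,Z)$ and $\eta_\varepsilon=\min\{1,(\delta/\varepsilon-1)_+\}$, with $\eta_\varepsilon=1$ if $Z$ is empty. Integrate the compactly supported Lipschitz field $\min\{1,(2-|x|/R)_+\}\eta_\varepsilon u$ by parts against $\phi$. Let $R\to\infty$, using monotone convergence for the divergence term. This gives
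$$T\int\eta_\varepsilon(x-\mu)^\top u\,\phi\,dx=\int\eta_\varepsilon\operatorname{div}u\;\phi\,dx+\int u^\top\nabla\delta\;\phi\,d\lambda_\varepsilon ,$$
where $\lambda_\varepsilon$ is $1/\varepsilon$ times Lebesgue measure on $\{\varepsilon<\delta\le2\varepsilon\}$. As $\varepsilon\downarrow0$, $\eta_\varepsilon$ increases to $1_{Z^c}$. It remains to show that the last integral tends to the finite limit $\int\phi\,d\beta_Z$.

We use the local Steiner formula (Schneider, 2014, Section 4.2). Let $K$ be compact and convex, and let $A$ be a Borel set. The points at distance in $(0,\varepsilon]$ from $K$ whose nearest point lies in $A$ have a volume that is polynomial in $\varepsilon$, with no constant term and linear coefficient $\beta_K(A)$. For $A=\mathbb R^p$ the coefficients are multiples of intrinsic volumes, which increase with $K$.

Apply this to the intersections of $Z$ with large balls. It shows that $\lambda_\varepsilon\to\beta_Z$ vaguely, and that $\lambda_\varepsilon\{|x|\le R\}\le C(1+R)^{p-1}$ for $\varepsilon\le1$. Thus the finite measures $\phi\lambda_\varepsilon$ converge weakly to the finite measure $\phi\beta_Z$.

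Monotonicity gives $u(x)^\top(x-z)\ge0$ for all $z\in Z$, and $\nabla\delta(x)$ has the same property. Taking $z$ nearest to $x$ shows that $0\le u^\top\nabla\delta\le1$. As $x\to x_0\in\partial Z$, all limit points of $u(x)$ and $\nabla\delta(x)$ are outer unit normals of $Z$ at $x_0$. For $\beta_Z$-almost every $x_0$ these normals lie on one line, so $u^\top\nabla\delta\to1$.

Extended by $1$ on $Z$, the function $u^\top\nabla\delta$ is therefore bounded and $\beta_Z$-almost everywhere continuous. Weak convergence gives the required limit. ∎

We next introduce coordinates in which the portfolio does not depend on $V$. Let $w(y)=\theta(y,I)$ be the proximal map of $g$, which vanishes exactly on $Z$. It is the 1-Lipschitz gradient of a convex function. Its Jacobian $P=P(y)$ exists almost everywhere and satisfies $0\preceq P\preceq I$. Define
$$\Phi_V=Vw+y-w,\qquad M_V=P^{1/2}VP^{1/2}+I-P,$$
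$$D_V=\det M_V,\qquad H_V=P^{1/2}\operatorname{adj}(M_V)P^{1/2}.$$
The matrix determinant lemma gives
$$D_{V+tzz^\top}=D_V+t\,z^\top H_Vz\qquad(t\in\mathbb R,\ z\in\mathbb R^p).\tag{6}$$
For $V\succeq0$ we have $0\preceq M_V\preceq(1+\|V\|)I$, so
$$0\le D_V\le(1+\|V\|)^p,\qquad 0\preceq H_V\preceq(1+\|V\|)^{p-1}P.\tag{7}$$

**Lemma 8.2.** *For admissible $V$ and measurable $F\ge0$,*
$$\int F\big(x,\theta(x,V),J(x,V)\big)\,dx=\int_{\{D_V>0\}}F\big(\Phi_V,w,H_V/D_V\big)\,D_V\,dy .$$

*Proof.* A vector $\theta$ solves (2) exactly when $x-V\theta\in\partial g(\theta)$. With $y=\theta+x-V\theta$, this says that $\theta=w(y)$ and $x=\Phi_V(y)$. Maximizers at $x$ thus correspond bijectively to preimages of $x$ under $\Phi_V$. In particular, almost every $x$ has exactly one preimage.

The map $\Phi_V$ is Lipschitz, with Jacobian determinant $\det(I+(V-I)P)=D_V$. The area formula states that
$$\int fD_V\,dy=\int\sum_{y\in\Phi_V^{-1}(x)}f(y)\,dx\qquad(f\ge0).$$
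Hence the points where $D_V=0$ or $P$ is undefined have a null image.

For almost every $x$, insert the maximizers $w(y')$ at $x'=\Phi_V(y')$ into the expansion defining $J$. This yields $P=J(I+(V-I)P)$, so $J=P^{1/2}M_V^{-1}P^{1/2}=H_V/D_V$. The area formula now gives the claim. ∎

From here on, $u=w/|w|$ and $\Pi=I-uu^\top$ are functions of $y\notin Z$.

**Lemma 8.3.** *For every admissible $V$,*
$$\int_{Z^c}\phi(\Phi_V)\,(\Phi_V-\mu)^\top u\;D_V\,dy=\int_{Z^c}\phi(\Phi_V)\,\frac{\operatorname{tr}(H_V\Pi)}{T|w|}\,dy+\frac G{\sqrt T}.\tag{8}$$
*The integral on the right lies between $0$ and $\mathbb E|\hat\mu-\mu|$.*

*Proof.* If $V\succ0$, then $D_V>0$ and (8) follows from Lemmas 8.1 and 8.2.

Otherwise $g(\theta)\ge c|\theta|^2-C$ for some $c>0$. Apply (8) to $V_\varepsilon=V+\varepsilon I$ with $0<\varepsilon\le1$. Comparing the objective at its maximizer $w(y)$ with its value at a fixed feasible point gives $|w|\le C(1+|\Phi_{V_\varepsilon}|)$, uniformly in $\varepsilon$. Since $y=\Phi_{V_\varepsilon}+(I-V_\varepsilon)w$, a bound of the same form holds for $|y|$.

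By (7), both integrands are then dominated, for new constants $c,C>0$, by
$$Ce^{-c|y|^2}\big(1+\operatorname{tr}(P\Pi)/|w|\big).$$
This is integrable on $Z^c$, by Lemma 8.1 with $V=I$, $\mu=0$ and $T=2c$. Dominated convergence as $\varepsilon\downarrow0$ proves (8).

Finally, $G\ge0$, and the left side of (8) is at most $\mathbb E|\hat\mu-\mu|$ by Lemma 8.2. ∎

*Proof of (3) and (5).*

**Step 1: decomposing the Wishart matrix.** Fix $y\notin Z$ at which $P$ exists, and let $V\sim W(\ell,I/n)$ with $\ell\ge1$. Write $V=Y^\top Y$, where the $\ell\times p$ matrix $Y$ has independent $N(0,1/n)$ entries.

The vector $Yu$ is independent of $Y\Pi$. Multiply $Y$ on the left by an orthogonal matrix, depending only on $Yu$, that sends $Yu$ to the positive first axis. We obtain the Bartlett decomposition
$$V=bb^\top+\sum_{i=1}^{\ell-1}z_iz_i^\top,\qquad b=au+z_0,\tag{9}$$
where $a\sim\chi_\ell/\sqrt n$ and $z_0,\dots,z_{\ell-1}\sim N(0,\Pi/n)$ are independent. Consequently
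$$Vw=a|w|\,b,\qquad w^\top Vw=a^2|w|^2,\qquad V-\frac{Vww^\top V}{w^\top Vw}=\sum_{i=1}^{\ell-1}z_iz_i^\top .$$
In particular, $\Phi_V=a|w|b+y-w$ depends on $V$ only through $b$. We abbreviate it to $\Phi$.

The density $f_\ell$ of $a$ is proportional to $a^{\ell-1}e^{-na^2/2}$, so
$$f_{\ell+1}(a)=\frac{\sqrt n\,a}{\kappa_\ell}\,f_\ell(a).\tag{10}$$
Write $\mathbb E_\ell$ for expectation over $(a,z_0)$ with $a\sim f_\ell$. Holding $y$ and $b$ fixed, define
$$d_j=\mathbb E\big[D_{bb^\top+z_1z_1^\top+\dots+z_jz_j^\top}\big].$$

**Step 2: the target.** Take $\ell=m$, the law of $\tilde\Sigma$. Then $\mathbb E[D_V\mid b]=d_{m-1}$. Adding an independent term $z_mz_m^\top$ in (6) gives
$$\mathbb E[\operatorname{tr}(H_V\Pi)\mid b]=n(d_m-d_{m-1}).$$
By Lemma 8.2 and the independence of $\hat\mu$ and $\tilde\Sigma$,
$$\mathbb E[\tilde\tau\mid\tilde\Sigma=V]=\int_{Z^c}\phi(\Phi_V)\,\mu^\top u\,D_V\,dy.$$
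Substitute (8) and average over $V$. The bound in Lemma 8.3 and $\mathbb E|\hat\mu|<\infty$ justify Fubini's theorem, and we get
$$\mathbb E[\tilde\tau]+\frac G{\sqrt T}=\int_{Z^c}\mathbb E_m\Big[\phi(\Phi)\Big(d_{m-1}\,\Phi^\top u-\frac{n(d_m-d_{m-1})}{T|w|}\Big)\Big]dy.\tag{11}$$
Both terms on the right are absolutely integrable.

**Step 3: the estimator.** Take $\ell=m+1$, the law of $\hat\Sigma$. In the coordinates of Lemma 8.2 we have $\hat\sigma=a|w|$ and $\hat\rho=\Phi^\top u/a$. By Step 1 and (6),
$$\hat k\,D_V=\sum_{i=1}^m z_i^\top H_Vz_i=\sum_{i=1}^m\big(D_V-D_{V-z_iz_i^\top}\big).$$
Each summand lies in $[0,D_V]$ by (7), because $V-z_iz_i^\top\succeq0$. Lemma 8.2 and Tonelli's theorem therefore show that $\hat\sigma>0$ and $0\le\hat k\le m$ almost surely on $\{\hat\theta\ne0\}$.

The sum vanishes when $D_V=0$, so the restriction to $\{D_V>0\}$ can be dropped. The $z_i$ are exchangeable, whence
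$$\mathbb E\Big[\frac{\hat k}mD_V\,\Big|\,b\Big]=d_m-d_{m-1},\qquad \mathbb E\Big[\Big(1-\frac{\hat k}m\Big)D_V\,\Big|\,b\Big]=d_{m-1}.$$
Inserting these into (1) gives
$$\mathbb E[\mathrm{SRIC}_g]=\int_{Z^c}\mathbb E_{m+1}\Big[\frac{c_n}a\,\phi(\Phi)\Big(d_{m-1}\,\Phi^\top u-\frac{n(d_m-d_{m-1})}{T|w|}\Big)\Big]dy.\tag{12}$$
By (10), $c_nf_{m+1}(a)/a=f_m(a)$. The right sides of (11) and (12) are therefore equal.

To justify the interchanges in (12), first do the same calculation with $|\Phi^\top u|$ and a plus sign between the two terms. Everything is then nonnegative, and the result is finite by Step 2. This proves integrability and (3).

If $\dim Z<p$, then $Z$ is a null set. The same calculation shows that the left side of (5) equals $\int\mathbb E_m[\phi(\Phi)d_{m-1}]\,dy$, which is $1$ by Lemma 8.2. ∎

*Proof of part 1.* Here $G=0$, so (3) gives unbiasedness. The Gaussian model is an exponential family with an open natural parameter set, so $(\hat\mu,\hat\Sigma)$ is complete and sufficient for all $n$ and $p$. Every unbiased $U$ therefore satisfies $\mathbb E[U\mid\hat\mu,\hat\Sigma]=\mathrm{SRIC}_g$. This gives uniqueness, and Jensen's inequality gives minimum variance. ∎

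*Proof of part 2.* Since $g$ is finite at a nonzero point, $Z\ne\mathbb R^p$. Hence $\beta_Z$ is a nonzero measure that is singular with respect to Lebesgue measure.

Keep $\Sigma=I$ fixed, and suppose that $U$ is unbiased for all $\mu$. By sufficiency, $h(\hat\mu)=\mathbb E[\mathrm{SRIC}_g-U\mid\hat\mu]$ does not depend on $\mu$. By (3),
$$\int h\,\phi\,dx=\frac1T\int\phi\,d\beta_Z\qquad\text{for all }\mu .$$
The signed measures $e^{-T|x|^2/2}h\,dx$ and $T^{-1}e^{-T|x|^2/2}\beta_Z$ thus have the same everywhere finite Laplace transform, so they coincide. But the first is absolutely continuous, and the second is singular and nonzero. ∎

### 8.2. Proof of Theorem 3.3

*First inequality.* Let $\ell\in\{m-1,m,m+1\}$, and let $V\sim W(\ell,I/n)$ be independent of $\hat\mu$. Since $\ell\ge p$, $V$ is almost surely positive definite. For $y\in Z$ choose any fixed unit vector as $u$. Then (9) and the formula for $\Phi$ remain valid.

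By Lemma 8.2, for bounded measurable $F$,
$$\mathbb E\,F\big(\hat\mu,\theta(\hat\mu,V)\big)=\int F(\Phi,w)\,q_\ell\,d\nu,\qquad q_\ell=\phi(\Phi)\,f_\ell(a)\,d_{\ell-1}.$$
Here $d\nu=dy\,da\,N(0,\Pi/n)(dz_0)$ does not depend on $\ell$. Taking $F=1$ shows that each $q_\ell$ is a probability density.

By the Cauchy–Binet formula, $D_{bb^\top+\sum_it_iz_iz_i^\top}$ is a polynomial in the $t_i$ with nonnegative coefficients, and it is affine in each $t_i$. Its degree is at most $k$, because the $z_i$ lie in the $k$-dimensional space $u^\perp$. The coefficient of $\prod_{i\in S}t_i$ involves only those $z_i$ with $i\in S$. Taking expectations gives
$$d_j=\sum_{i=0}^k\binom ji\alpha_i,$$
with $\alpha_i=\alpha_i(y,b)\ge0$ not depending on $j$.

For $i\le k\le m-2$,
$$\frac{\binom{m-1}i^2}{\binom{m-2}i\binom mi}=\frac{m-1}m\cdot\frac{m-i}{m-i-1}\le\frac{m-1}m\cdot\frac{m-k}{m-k-1}.$$
By the Cauchy–Schwarz inequality, $d_{m-1}^2$ is at most the last expression times $d_{m-2}d_m$. Also, (10) and $\kappa_{m-1}\kappa_m=m-1$ give
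$$\frac{f_m^2}{f_{m-1}f_{m+1}}=\frac{\kappa_m^2}{m-1}\le\frac m{m-1}.$$
Since $m-k-1=n-p-2$, we conclude that
$$q_m^2\le\Big(1+\frac1{n-p-2}\Big)q_{m-1}q_{m+1}.$$
In particular $q_m=0$ wherever $q_{m+1}=0$, and
$$\int\frac{(q_m-q_{m+1})^2}{q_{m+1}}\,d\nu=\int\frac{q_m^2}{q_{m+1}}\,d\nu-1\le\frac1{n-p-2}.$$
Now apply Cauchy–Schwarz to $\int F(\Phi,w)(q_m-q_{m+1})\,d\nu$ with $F(x,\theta)=\tau(\theta)-\mathbb E[\hat\tau\mid\hat\mu=x]$. This proves the first inequality.

*Second inequality.* Since $|\hat\tau|\le\tau^*$, the case $n-p\le8$ is covered by enlarging $C$. Assume $n-p\ge9$ and condition on $\hat\mu=x$. If $x\in Z$ then $\hat\tau=0$, so let $x\notin Z$.

Write $\hat\Sigma=Y^\top Y/n$, where $Y$ is now an $(n-1)\times p$ standard Gaussian matrix. Let $Y$ and $Y'=Y+A$ have full rank, with portfolios $\theta\ne0$ and $\theta+\Delta$. Monotonicity of $\partial g$ gives
$$|Y'\Delta|^2\le-\Delta^\top(Y'^\top A+A^\top Y)\theta\le\|A\|\,|\theta|\,|Y'\Delta|\Big(1+\frac{s_{\max}(Y)}{s_{\min}(Y')}\Big),$$
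where $s_{\max}$ and $s_{\min}$ are the extreme singular values.

As $|\nabla\tau(\theta)|\le\tau^*/|\theta|$, the map $Y\mapsto\hat\tau$ is locally Lipschitz on the matrices of full rank, with gradient norm at most $2\tau^*s_{\max}/s_{\min}^2$. The remaining matrices form an algebraic set of codimension $n-p\ge2$. Almost every line parallel to a coordinate axis misses this set, so the Gaussian Poincaré inequality applies:
$$\operatorname{Var}(\hat\tau\mid\hat\mu)\le4(\tau^*)^2\big(\mathbb Es_{\max}^4\big)^{1/2}\big(\mathbb Es_{\min}^{-8}\big)^{1/2}.$$

The standard bound $\mathbb P(s_{\max}>2\sqrt n+t)\le e^{-t^2/2}$ gives $\mathbb Es_{\max}^4\le Cn^2$. By Halko, Martinsson and Tropp (2011, Proposition A.3),
$$\mathbb P(s_{\min}^{-1}\ge t)\le\Big(\frac{e\sqrt n}{(n-p)\,t}\Big)^{n-p}\qquad(t>0).$$
Hence $\mathbb Es_{\min}^{-8}\le9\,(e\sqrt n/(n-p))^8$. It follows that $\operatorname{Var}(\hat\tau\mid\hat\mu)\le C(\tau^*)^2n^3/(n-p)^4$, which completes (4). ∎

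### 8.3. Proof of Theorem 3.4

*Part 1.* Let $V\sim W(\ell,I/n)$ with $\ell\ge p$, and rotate so that $x\ne0$ lies on the positive first axis. Then $V^{-1}x$ is a positive multiple of $(1,-\zeta)$, where $\zeta=V_{22}^{-1}V_{21}$ in block notation.

Given $V_{22}$, the vector $\zeta$ is $N(0,(nV_{22})^{-1})$. So $\zeta$ is symmetric, and by Hotelling's distribution $|\zeta|^2$ has the law of a ratio $\chi^2_{p-1}/\chi^2_{\ell-p+2}$ of independent variables. Therefore
$$\mathbb E\,\tau(V^{-1}x)=\frac{\mu^\top x}{|x|}\,\mathbb E(1+|\zeta|^2)^{-1/2}=\frac{\mu^\top x}{|x|}\cdot\frac{\kappa_{\ell-p+2}}{\kappa_{\ell+1}}.\tag{13}$$
Compare $\ell=n-1$ with $\ell=n-2$ and apply Theorem 3.1. ∎

*Part 2.* By sufficiency, an unbiased estimator could be taken to be a function of $(\hat\mu,\hat\Sigma)$.

Consider a second problem with $n+1$ observations, the same $T$, and risk aversion $\gamma(n+1)/n$. Its triple $(\hat\mu,\frac{n+1}n\tilde\Sigma,\tilde\theta)$ has the law of the original $(\hat\mu,\hat\Sigma,\hat\theta)$. It is therefore enough to prove, for all $n\ge4$ and $\gamma>0$, that no function $U(\hat\mu,\tilde\Sigma)$ is unbiased for $\tilde\tau$.

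Suppose that such a $U$ exists. After a fixed linear change of coordinates, $\gamma=1$ and the feasible set is $\{(1,t):0\le t\le1\}$. Write $\mathrm{SRIC}_g=S(\hat\mu,\hat\Sigma)$. Since $Z$ is empty, Theorem 3.1 gives $\mathbb E[U]=\mathbb E[S]$ for all $(\mu,\Sigma)$.

**Step 1: decay of a Fourier transform.** Take $\Sigma^{-1}=\begin{pmatrix}1&s\\s&1\end{pmatrix}$ with $|s|<1$. The density of $W(\ell,\Sigma/n)$ relative to $W(\ell,I/n)$ is $(1-s^2)^{\ell/2}e^{-nsV_{12}}$. The normal location family is complete, so for almost every $x$ and all rational $s\in(-1,1)$,
$$\mathbb E_{\Sigma=I}\big[U(x,\tilde\Sigma)e^{-ns\tilde\Sigma_{12}}\big]=\sqrt{1-s^2}\;\mathbb E_{\Sigma=I}\big[S(x,\hat\Sigma)e^{-ns\hat\Sigma_{12}}\big],$$
with absolute convergence. Fix such an $x$ with $x_1,x_2>0$. Both sides are holomorphic on the strip $|\operatorname{Re}s|<1$, so they agree there.

Let $\omega(V)\propto(\det V)^{(m-2)/2}e^{-n\operatorname{tr}V/2}1_{\{V\succ0\}}$ be the density of $\hat\Sigma$ when $\Sigma=I$. Define the integrable function
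$$F(v)=\iint S(x,V)\,\omega(V)\,dV_{11}\,dV_{22}\qquad(V_{12}=v),$$
and let $\mathcal F$ be its Fourier transform. Put $s=i\xi/n$ in the identity above. The left side tends to zero as $|\xi|\to\infty$, by the Riemann–Lebesgue lemma. The right side is $\sqrt{1+\xi^2/n^2}\,\mathcal F(\xi)$. Hence
$$\xi\,\mathcal F(\xi)\to0\qquad(|\xi|\to\infty).\tag{14}$$

**Step 2: $F$ has a jump.** The optimal $t$ is $(x_2-V_{12})/V_{22}$, truncated to $[0,1]$. For $V_{12}>x_2$ we have $\hat\theta=(1,0)$ and $\hat k=0$. Just below $x_2$ we have $\hat J=\operatorname{diag}(0,1/V_{22})$, and $\hat k\to1-x_2^2/(V_{11}V_{22})$ as $V_{12}\uparrow x_2$.

So if $V_{11}V_{22}>x_2^2$, then as $V_{12}$ increases through $x_2$, $S$ jumps by
$$\frac{c_n\,(x_1+n/T)}{m\sqrt{V_{11}}}\Big(1-\frac{x_2^2}{V_{11}V_{22}}\Big)>0.$$
For $V_{12}>0$ we have $\hat\sigma^2\ge V_{11}$. Since $m\ge2$, this gives
$$|S|\,\omega\le C\,V_{11}^{-1/2}(V_{11}V_{22})^{(m-2)/2}e^{-n(V_{11}+V_{22})/2},$$
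which is integrable in $(V_{11},V_{22})$. By dominated convergence, $F$ has finite one-sided limits at $x_2$, and $F(x_2+)>F(x_2-)$.

**Step 3: the contradiction.** Let $I_\varepsilon=\int F(x_2+\varepsilon t)\,te^{-t^2/2}\,dt$. Step 2 and the integrability of $F$ give $I_\varepsilon\to F(x_2+)-F(x_2-)>0$ as $\varepsilon\downarrow0$. On the other hand, Parseval's formula gives
$$|I_\varepsilon|\le C\int\Big|\frac t\varepsilon\,\mathcal F\Big(\frac t\varepsilon\Big)\Big|\,e^{-t^2/2}\,dt.$$
This tends to zero by (14) and dominated convergence, which is a contradiction. ∎

## References

Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference* 12. arXiv:2008.11840.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* 31.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

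Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Kan, R. and Smith, D. R. (2008). The distribution of the sample minimum-variance frontier. *Management Science* 54.

Kan, R., Wang, X. and Zheng, X. (2024). In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. *Journal of Financial Economics* 155, 103837.

Meng, X., Cao, Y. and Wang, W. (2025). Estimation of out-of-sample Sharpe ratio for high dimensional portfolio optimization. arXiv:2406.03954.

Mignot, F. (1976). Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis* 22.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 54.

Miller, R. E. and Gehr, A. K. (1978). Sample size bias and Sharpe's performance measure: a note. *Journal of Financial and Quantitative Analysis* 13.

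Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29.

Paulsen, D. and Söhl, J. (2020). Noise fit, estimation error and a Sharpe information criterion. *Quantitative Finance* 20. arXiv:1602.06186.

Pav, S. E. (2020). Inference on achieved signal noise ratio. arXiv:2005.06171.

Rubio, F., Mestre, X. and Palomar, D. P. (2012). Performance analysis and optimal selection of large mean-variance portfolios under estimation risk. arXiv:1110.3460.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N. and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica* 25.

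Wu, R., Lu, Y. and Yang, Y. (2026). Sustainable investment: ESG impacts on large portfolio. arXiv:2602.14439.

Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *Journal of the American Statistical Association* 109.
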